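# A SHORT PROOF OF THE CUBE ROOT LIMIT FOR LEAST MEDIAN OF SQUARES WITH FIXED CARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Davies (1990) that the least median of squares estimator, normed by $n^{1/3}$, converges weakly to the arg max of a Gaussian process with parabolic drift. The setting is his. The dimension is fixed, the carriers are nonrandom and satisfy his design conditions, and the errors are i.i.d. with a bounded, symmetric, unimodal density whose derivative is continuous and negative at the cutoff point. The proof uses no Vapnik–Chervonenkis theory, symmetrization or entropy bound, and no preliminary limit theory for the estimator of scale. Two constants in the published statement are corrected.

*Key words and phrases.* Least median of squares, linear regression, cube root asymptotics, Kolmogorov's criterion.

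## 1. Introduction

Least median of squares, due to Hampel (1975) and Rousseeuw (1984), fits a linear model by finding the narrowest band that contains half of the observations. It has a high breakdown point but converges only at the rate $n^{-1/3}$. Its limiting distribution was established by Kim and Pollard (1990) for i.i.d. carriers and by Davies (1990, Theorem 6) for arrays of fixed carriers, which include polynomial trends. We reprove the latter theorem under the same assumptions on the errors and the carriers. Davies's separate results on increasing dimension and smooth $\rho$-functions are not considered.

The existing proofs rest on the general theory of empirical processes. Davies obtains consistency from symmetrization and polynomial discrimination. He then uses the maximal inequality of Pollard (1989) three times: for the estimator of scale, for the rate of convergence and for stochastic equicontinuity. The last two steps, and the uniqueness of the limiting arg max, depend on lemmas of Kim and Pollard. A textbook form of this method is given in van der Vaart and Wellner (1996, Section 3.2). Radchenko (2008) treats the centre and the length of the shortest half jointly, and Seo and Otsu (2018) extend cube root asymptotics to mixing sequences by bracketing. These accounts also rely on maximal inequalities based on entropy.

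Three observations allow us to do without this theory.

First, we average the number of observations in a band over half-widths in an interval of length $1/n$. This displaces the quantiles of the absolute residuals by at most $1/n$, and the averaged count satisfies Kolmogorov's two-point moment condition on the whole parameter space. The usual dyadic proof of Kolmogorov's criterion then gives tightness and a linear growth bound together. The growth bound reduces the rate of convergence to a quadratic inequality.

Second, we expand the count about the sample quantile of the absolute errors, and not about the estimated scale. One expansion gives both the rate and the limit, and the behaviour of the estimated scale comes out as a consequence.

Third, for consistency it suffices to examine polynomially many fits, each determined by at most $k$ observations, where $k$ is the dimension.

The individual devices have precedents. Billingsley (1968) makes the empirical distribution function continuous in order to work in a space of continuous functions. Our passage from counts to quantiles is that of Bahadur (1966). The comparison with the band at the true parameter is used for the scale by Grübel (1988) and by Davies. The reduction to finitely many fits is familiar from the computation of the estimator [Steele and Steiger (1986)], and conditioning on the observations that determine a fit is the sample compression argument of Littlestone and Warmuth [see Floyd and Warmuth (1995)]. The use of linear perturbations to prove uniqueness of an arg max is taken from Pimentel (2014) and López and Pimentel (2016).

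Section 2 sets out the model and proves consistency, Section 3 studies the averaged count, and Section 4 derives the rate and the limit theorem, which is Theorem 3. We use without proof Lindeberg's central limit theorem, the Arzelà–Ascoli, Prohorov and portmanteau theorems, and two facts about convexity: a nonempty closed polyhedron containing no line has a vertex, and a finite convex function on $\mathbb R^k$ is differentiable almost everywhere.

A condition in braces stands for its indicator, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $c$, $C$ and $C_p$ denote positive constants which do not depend on $n$ and may change from line to line. The space $\mathcal C(\mathbb R^d)$ of continuous functions carries the topology of locally uniform convergence.

## 2. Consistency

The model is
$$y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad 1\le i\le n .$$
The carriers $x_i=x_i(n)\in\mathbb R^k$ are nonrandom and may change with $n$, and $k$ is fixed. The errors are i.i.d. with a distribution function $F$ that does not depend on $n$. By equivariance we take $\beta=0$ and $\sigma=1$.

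Fix $0<q<1$ and $e>0$ with $\mathbb P(|\varepsilon_1|\le e)=q$, and let $m=nq+O(1)$ be an integer between $1$ and $n$. The median corresponds to $q=\frac12$ and $m=[n/2]+1$, and Davies's general case to $q=1-\varepsilon$ and $m=\lceil nq\rceil$. For $b\in\mathbb R^k$ and $r\in\mathbb R$ put
$$N_n(b,r)=\sum_1^n\{|\varepsilon_i-x_i^Tb|\le r\},$$
and let $S_n(b)$ be the $m$th smallest of the $|\varepsilon_i-x_i^Tb|$. Then $S_n$ is continuous and
$$S_n(b)\le r\iff N_n(b,r)\ge m. \tag{1}$$
Minimizing $S_n$ amounts to solving finitely many linear programs, so the minimum is attained. The estimator $\hat b(n)$ is any measurable minimizer, and the estimator of scale is $\hat s(n)=S_n(\hat b(n))/e$. We write
$$r_n=S_n(0).$$

The assumptions on the errors are the following.

**F1.** $F$ has a bounded even density $f$ which is nonincreasing on $\mathbb R_+$.

**F2.** $f'$ exists near $e$ and is continuous at $e$, and $\kappa=-f'(e)>0$.

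Since $f\ge0$, F2 forces $f(e)>0$. The carriers are normalized throughout by
$$\sum_1^n x_ix_i^T=nI_k, \tag{2}$$
so that $\sum\|x_i\|^2=nk$ and $\sum\|x_i\|\le n\sqrt k$. We use two of Davies's design conditions.

**D1.** For some $\eta_1,\eta_2>0$, all large $n$ and all $b$,
$$\sum_1^n (x_i^Tb)^2\{\|x_i\|<\eta_1\}\ge n\eta_2\|b\|^2 .$$

**D2.** For every $\delta>0$,
$$\frac1n\sum_1^n\|x_i\|^2\{\|x_i\|>\delta n^{1/3}\}\to0 .$$

For $r\ge0$, the symmetry of $f$ gives
$$\mathbb EN_n(b,r)=n(2F(r)-1)-\Delta_n(b,r), \tag{3}$$
where
$$\Delta_n(b,r)=\sum_1^nD(x_i^Tb,r),\qquad D(v,r)=\int_0^{|v|}\bigl(f(r-w)-f(r+w)\bigr)\,dw .$$

**LEMMA 1.** *Assume F1, F2 and D1.*

(i) *There is an $\eta>0$ such that $\Delta_n(b,r)\ge cn\min(\|b\|^2,1)$ for all $b$, all $|r-e|\le\eta$ and all large $n$.*

(ii) *If D2 also holds, then for each $K$ we have $n^{-1/3}\Delta_n(n^{-1/3}t,r)\to\kappa\|t\|^2$ uniformly for $\|t\|\le K$ and $|r-e|\le n^{-1/3}$.*

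(iii) $r_n=e+O_p(n^{-1/2})$.

**PROOF.** By F1 the integrand defining $D$ is nonnegative, so $D$ is nondecreasing in $|v|$. Also $0\le D\le1$. By F2 and the mean value theorem, $D(v,r)/v^2\to\kappa$ as $(v,r)\to(0,e)$. Choose $0<\eta<e$ so that $\frac12\kappa v^2\le D(v,r)\le2\kappa v^2$ when $|v|\le\eta$ and $|r-e|\le\eta$.

(i) If $\|b\|\le\eta/\eta_1$, the terms with $\|x_i\|<\eta_1$ alone give $\Delta_n(b,r)\ge\frac12\kappa\eta_2n\|b\|^2$. For larger $b$, use the fact that $\Delta_n(\cdot,r)$ is nondecreasing along rays from $0$.

(ii) Put $v_i=n^{-1/3}x_i^Tt$, so that $n^{-1/3}\sum v_i^2=\|t\|^2$ by (2). Let $\gamma>0$. If $\delta$ is small and $n$ is large, then $|D(v_i,r)-\kappa v_i^2|\le\gamma v_i^2$ whenever $\|x_i\|\le\delta n^{1/3}$. For the other $i$ this difference is at most $Cv_i^2$, since $D\le1$. The total error is therefore at most $\gamma K^2+o(1)$, by D2.

(iii) The variable $N_n(0,e\pm Kn^{-1/2})-m$ has mean $\pm(2f(e)+o(1))K\sqrt n$ and variance at most $n$. Apply Chebyshev's inequality and (1). □

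The next lemma is the first step in the usual proof of Bernstein's inequality.

**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be independent, with $|\xi_i|\le1$ and $\sum\mathbb E\xi_i^2\le a^2$ for some $a\ge1$. Then $T=\sum(\xi_i-\mathbb E\xi_i)$ satisfies $\mathbb E\exp(|T|/a)\le6$. In particular, $\|T\|_p\le C_pa$ for every $p\ge1$.*

**PROOF.** As $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have
$$\mathbb E\exp(\pm\xi_i/a)\le\exp\bigl(\pm\mathbb E\xi_i/a+\mathbb E\xi_i^2/a^2\bigr).$$
Multiplying over $i$ gives $\mathbb E\exp(\pm T/a)\le\exp(1)<3$. □

**THEOREM 1.** *Under F1, F2 and D1, $\hat b(n)\to0$ in probability.*

**PROOF.** Fix $\delta>0$ and let $B$ be the set of $b$ with $\max_j|b_j|\ge\delta$. By (3) and Lemma 1(i), there are $r>e$ and $\gamma>0$ such that, for large $n$,
$$\mathbb EN_n(b,r)\le m-k-\gamma n\qquad\text{for all }b\in B .$$

Suppose that $\hat b(n)\in B$ and $r_n\le r$. Then $S_n(\hat b(n))\le r$, so $\hat b(n)$ satisfies at least $m$ of the constraints $|\varepsilon_i-x_i^Tb|\le r$. Form a polyhedron by imposing these constraints and confining each $b_j$ to one of the intervals $(-\infty,-\delta]$, $[-\delta,\delta]$, $[\delta,\infty)$. The interval is to contain $\hat b_j(n)$, and an unbounded one is chosen whenever possible.

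This polyhedron is nonempty, lies in $B$ and contains no line. It therefore has a vertex $b^*\in B$, and $N_n(b^*,r)\ge m$. The vertex solves a nonsingular system of $k$ equations taken from the list
$$x_i^Tb=\varepsilon_i\pm r\quad(1\le i\le n),\qquad b_j=\pm\delta\quad(1\le j\le k).$$

There are at most $(2n+2k)^k$ such systems, and whether a system is nonsingular does not depend on the errors. Fix one, and condition on the errors that occur in it, of which there are at most $k$. Its solution $b^*$ is then a constant. If $b^*\in B$, the other summands of $N_n(b^*,r)$ are independent with total mean at most $m-k-\gamma n$. For $N_n(b^*,r)\ge m$ they must add up to at least $m-k$. By Lemma 2 with $a=\sqrt n$, this has probability at most $6\exp(-\gamma\sqrt n)$. Hence
$$\mathbb P(\hat b(n)\in B)\le\mathbb P(r_n>r)+6(2n+2k)^k\exp(-\gamma\sqrt n)\to0 .\qquad\square$$

## 3. The averaged count

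If the indicators $\{|\varepsilon_1-v|\le r\}$ and $\{|\varepsilon_1-v'|\le r'\}$ differ, then $|\varepsilon_1-v|$ lies within $|v-v'|+|r-r'|$ of $r$. Since $f$ is bounded,
$$\mathbb E\bigl|\{|\varepsilon_1-v|\le r\}-\{|\varepsilon_1-v'|\le r'\}\bigr|\le C(|v-v'|+|r-r'|). \tag{4}$$
Define
$$\bar N_n(b,r)=n\int_0^{1/n}N_n(b,r+w)\,dw=\sum_1^n\phi\bigl(n(|\varepsilon_i-x_i^Tb|-r)\bigr),$$
where $\phi(x)=\min(1,\max(0,1-x))$. Monotonicity in $r$ and (4) give, for all $b$ and $r$,
$$N_n(b,r)\le\bar N_n(b,r)\le N_n(b,r+1/n),\qquad|\mathbb E\bar N_n(b,r)-\mathbb EN_n(b,r)|\le C. \tag{5}$$

We use local coordinates $z=(t,u)\in\mathbb R^{k+1}$, given by
$$b=n^{-1/3}t,\qquad r=e+n^{-1/3}u .$$
Let $h_i(z)$ be the $i$th summand of $\bar N_n(b,r)$, and put
$$Z_n(z)=n^{-1/3}\sum_1^n\Bigl(h_i(z)-h_i(0)-\mathbb E\bigl(h_i(z)-h_i(0)\bigr)\Bigr).$$
The process $Z_n$ has continuous paths, and $Z_n(0)=0$.

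**LEMMA 3.** *Assume F1. For every $p\ge1$ and all $n$, $z$ and $z'$,*
$$\|Z_n(z)-Z_n(z')\|_p\le C_p\bigl(\|z-z'\|^{1/2}+\|z-z'\|^{1/5}\bigr).$$

**PROOF.** Put $d=\|z-z'\|$, $\xi_i=h_i(z)-h_i(z')$ and $d_i=n^{-1/3}(1+\|x_i\|)d$. Then $\sum d_i\le Cn^{2/3}d$.

Averaging (4) gives $\mathbb E\xi_i^2\le\mathbb E|\xi_i|\le Cd_i$. By Lemma 2 the norm in question is at most $C_p(d^{1/2}+n^{-1/3})$. This suffices when $d\ge n^{-5/3}$, since then $n^{-1/3}\le d^{1/5}$.

As $\phi$ has Lipschitz constant $1$, we also have $|\xi_i|\le nd_i$, and so $|Z_n(z)-Z_n(z')|\le Cn^{4/3}d$. When $d<n^{-5/3}$ this is at most $Cd^{1/5}$. □

**LEMMA 4.** *Assume F1. Then $(Z_n)$ is tight in $\mathcal C(\mathbb R^{k+1})$, and*
$$M_n=\sup_z\frac{|Z_n(z)|}{1+\|z\|}=O_p(1).$$

**PROOF.** We follow Kolmogorov's dyadic argument. Take $p=10(k+1)$ and a cube $Q_j=j+[0,1]^{k+1}$ with $j\in\mathbb Z^{k+1}$. Let $A_l$ be the largest absolute increment of $Z_n$ between two points of $Q_j\cap2^{-l}\mathbb Z^{k+1}$ whose coordinates differ by at most $2^{-l}$. There are at most $C2^{l(k+1)}$ such pairs, so Lemma 3 gives
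$$\|A_l\|_p\le C2^{l(k+1)/p}\,2^{-l/5}=C2^{-l/10}.$$
Suppose that the coordinates of $z,z'\in Q_j$ differ by at most $2^{-l}$. Round both points down to the grids of mesh $2^{-l},2^{-l-1},\dots$. By continuity,
$$|Z_n(z)-Z_n(z')|\le2\sum_{l'\ge l}A_{l'} .$$
The right-hand side has $L^p$ norm at most $C2^{-l/10}$, uniformly in $n$ and $j$. Since $Z_n(0)=0$, tightness follows from the Arzelà–Ascoli theorem.

Taking $l=0$, and applying Lemma 3 to $Z_n(j)-Z_n(0)$, we get $\bigl\|\sup_{Q_j}|Z_n|\bigr\|_p\le C(1+\|j\|)^{1/2}$. Therefore
$$\mathbb EM_n^p\le C\sum_{j\in\mathbb Z^{k+1}}(1+\|j\|)^{-p/2}<\infty .\qquad\square$$

Tightness implies that, for each $K$ and any nonnegative $\delta_n=o_p(1)$,
$$\sup_{\|t\|\le K,\ |u|\le\delta_n}|Z_n(t,u)-Z_n(t,0)|=o_p(1). \tag{6}$$

To identify the limit we need Davies's last assumption on the carriers, that the limit
$$L(t)=\lim_{n\to\infty}\frac1n\sum_1^n|x_i^Tt| \tag{7}$$
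exists for every $t\in\mathbb R^k$.

**LEMMA 5.** *Assume F1, F2 and (7). Then $Z_n(\cdot,0)\Rightarrow G$ in $\mathcal C(\mathbb R^k)$, where $G$ is a continuous centred Gaussian process with*
$$G(0)=0,\qquad\mathbb E\bigl(G(t)-G(t')\bigr)^2=2f(e)L(t-t'). \tag{8}$$
*Almost surely, $\sup_t|G(t)|/(1+\|t\|)<\infty$.*

**PROOF.** By (4), using $N_n$ in place of $\bar N_n$ changes $Z_n(t,0)$ by a centred variable of variance $O(n^{-2/3})$. For the finite-dimensional distributions we may therefore work with indicators.

The variance of $\{|\varepsilon_1-v|\le e\}-\{|\varepsilon_1-v'|\le e\}$ is at most $C|v-v'|$. As $v,v'\to0$ it equals $(2f(e)+o(1))|v-v'|$. Indeed, the difference has modulus $1$ on two intervals of length $|v-v'|$ near $\pm e$, vanishes elsewhere, and has mean $O(|v-v'|)$.

Fix $t$ and $t'$, and put $v_i=n^{-1/3}x_i^Tt$ and $v_i'=n^{-1/3}x_i^Tt'$. By (7), $n^{-2/3}\sum|v_i-v_i'|\to L(t-t')$. The carriers with $\|x_i\|>n^{1/6}$ contribute $O(n^{-1/6})$ to this expression, by (2). For the others, $v_i$ and $v_i'$ tend to $0$ uniformly. Hence the variance of $Z_n(t,0)-Z_n(t',0)$ tends to $2f(e)L(t-t')$, and the covariances converge by polarization.

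The summands are independent and uniformly $O(n^{-1/3})$, so Lindeberg's theorem applies to every finite linear combination of the $Z_n(t,0)$. Together with tightness, this proves that $G$ exists and is the weak limit. The last assertion follows from $M_n=O_p(1)$ and the portmanteau theorem, since the functions bounded in modulus by $K(1+\|t\|)$ form a closed set. □

## 4. Least median of squares

Both the rate and the limit will be read off from the following expansion.

**LEMMA 6.** *Assume F1, F2 and D1. Uniformly over all $b=n^{-1/3}t$ and all $r=e+n^{-1/3}u\ge0$,*
$$n^{-1/3}\bigl(\bar N_n(b,r)-m\bigr)=Z_n(t,u)-n^{-1/3}\Delta_n(b,r)+2n^{2/3}\bigl(F(r)-F(r_n)\bigr)+o_p(1). \tag{9}$$

**PROOF.** Let $W_n=\bar N_n(0,e)-\mathbb E\bar N_n(0,e)$. By (3), (5) and the definition of $Z_n$,
$$\bar N_n(b,r)=W_n+n^{1/3}Z_n(t,u)+n(2F(r)-1)-\Delta_n(b,r)+O(1), \tag{10}$$
uniformly in $b$ and $r\ge0$. Almost surely the $|\varepsilon_i|$ are distinct, so $N_n(0,r_n)=m$, and (5) gives
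$$\bar N_n(0,r_n-1/n)\le m\le\bar N_n(0,r_n).$$
Apply (10) to both bounds. In each case $\Delta_n=0$ and $u=o_p(1)$ by Lemma 1(iii), so that $Z_n(0,u)=o_p(1)$ by (6). As $f$ is bounded, we obtain
$$m=W_n+n(2F(r_n)-1)+o_p(n^{1/3}).$$
Subtract this from (10). □

**THEOREM 2.** *Under F1, F2 and D1, $\hat t_n=n^{1/3}\hat b(n)=O_p(1)$.*

**PROOF.** Put $b=\hat b(n)$ and $r=r_n$ in (9). Since $S_n(\hat b(n))\le r_n$, the left-hand side is nonnegative by (1) and (5). With probability tending to one, $\|\hat b(n)\|\le1$ by Theorem 1 and $|u|\le1$ by Lemma 1(iii). Lemmas 1(i) and 4 then show that, with probability tending to one,
$$c\|\hat t_n\|^2\le M_n(2+\|\hat t_n\|)+1 .$$
As $M_n=O_p(1)$, the theorem follows. □

**LEMMA 7.** *Let $G$ be as in Lemma 5. Almost surely, the process*
$$Y(t)=G(t)-\kappa\|t\|^2$$
*attains its maximum at exactly one point $\tau$.*

**PROOF.** Almost every path of $G$ is continuous and grows at most linearly. For such a path, the maximum
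$$\Phi(y)=\max_t\bigl(Y(t)+2\kappa y^Tt\bigr)$$
is attained for every $y\in\mathbb R^k$, and $\Phi$ is finite and convex. The maximizers are those of $G(t)-\kappa\|t-y\|^2$. If $t$ is one of them, then $2\kappa t$ is a subgradient of $\Phi$ at $y$. The maximizer is therefore unique wherever $\Phi$ is differentiable, and so for almost every $y$.

The pairs (path, $y$) for which there are two maximizers of norm at most $l$ and at distance at least $1/l$ form a closed set, for each integer $l\ge1$. Nonuniqueness is thus jointly measurable. By Fubini's theorem there is a fixed $y$ for which $G(t)-\kappa\|t-y\|^2$ almost surely has a unique maximizer. The same then holds for $G(y+t)-G(y)-\kappa\|t\|^2$, and by (8) this process has the law of $Y$. □

We come to the limit theorem.

**THEOREM 3.** *Suppose that the errors satisfy F1 and F2, and that the carriers satisfy (2), D1, D2 and (7). Then*
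$$n^{1/3}\hat b(n)\Rightarrow\tau,$$
*where $\tau$ is the almost surely unique arg max of*
$$Y(t)=f'(e)\|t\|^2+G(t)$$
*and $G$ is the continuous centred Gaussian process given by (8). Jointly with this convergence,*
$$2f(e)n^{2/3}\bigl(r_n-e\hat s(n)\bigr)\Rightarrow Y(\tau).$$

**PROOF.** Put
$$X_n(t)=Z_n(t,0)-\kappa\|t\|^2,\qquad Y_n(t)=2f(e)n^{2/3}\bigl(r_n-S_n(n^{-1/3}t)\bigr).$$
Lemma 5 gives $X_n\Rightarrow Y$, while $\hat t_n$ maximizes $Y_n$. We show that the two processes are close.

Fix $K,\gamma>0$, and for $\|t\|\le K$ let
$$r^\pm(t)=r_n+\frac{-X_n(t)\pm\gamma}{2f(e)n^{2/3}} .$$
These half-widths are $e+O_p(n^{-1/2})$ uniformly in $\|t\|\le K$. Substitute them in (9). Up to errors which are uniformly $o_p(1)$, the three terms on the right are:

- $Z_n(t,0)$, by (6);
- $-\kappa\|t\|^2$, by Lemma 1(ii);
- $-X_n(t)\pm\gamma$, by the continuity of $f$ at $e$.

Their sum is $\pm\gamma$. Hence, with probability tending to one, for all $\|t\|\le K$,
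$$\bar N_n\bigl(n^{-1/3}t,r^-(t)\bigr)<m<\bar N_n\bigl(n^{-1/3}t,r^+(t)\bigr).$$
By (5) and (1) this implies $r^-(t)<S_n(n^{-1/3}t)\le r^+(t)+1/n$, and so
$$\sup_{\|t\|\le K}|Y_n(t)-X_n(t)|\le\gamma+2f(e)n^{-1/3}.$$
As $K$ and $\gamma$ are arbitrary, $Y_n\Rightarrow Y$ in $\mathcal C(\mathbb R^k)$.

By Theorem 2 the pairs $(Y_n,\hat t_n)$ are tight in $\mathcal C(\mathbb R^k)\times\mathbb R^k$. They lie in the closed set of pairs $(g,t)$ such that $t$ maximizes $g$. Every subsequential limit law is concentrated on this set and has the law of $Y$ as its first marginal. By Lemma 7 it is the law of $(Y,\tau)$. Thus $(Y_n,\hat t_n)\Rightarrow(Y,\tau)$. Both assertions follow, since the map $(g,t)\mapsto(t,g(t))$ is continuous. □

The first assertion is Theorem 6 of Davies (1990). Two points in the comparison need comment.

The first concerns the inequality $f'(e)<0$. Davies uses it in the proofs of his Theorems 5 and 6, and we have made it explicit in F2. It cannot be omitted. Condition D1 gives $L(t)\ge(\eta_2/\eta_1)\|t\|$, so $G$ is a nondegenerate Brownian motion along each line through $0$ and has no maximum without the drift.

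The second concerns the constants. The published statement has drift $2f'(e)\|t\|^2$ and a Gaussian process $\mathcal G$ with incremental variance $L$, although the variance computed in its proof is $2f(e)L$, as in (8). Only a scale factor in the limit is affected. Let $\tau_0$ be the arg max of $\mathcal G(t)-\|t\|^2$. Since $\mathcal G(a\,\cdot)$ has the law of $a^{1/2}\mathcal G$ for $a>0$,
$$\tau\overset{d}{=}\left(\frac{2f(e)}{f'(e)^2}\right)^{1/3}\tau_0, \tag{11}$$
whereas the published constants give the factor $|2f'(e)|^{-2/3}$. Multiplying the errors by $a$ multiplies the estimator by $a$. The factor in (11) is also multiplied by $a$, but the published one is multiplied by $a^{4/3}$, so the correction is necessary.

**EXAMPLE.** Let $k=1$, $x_i\equiv1$ and $q=\frac12$, with errors satisfying F1 and F2. Then $\hat b(n)$ is the midpoint of the shortest half. The design conditions hold with $L(t)=|t|$, and $\mathcal G$ is two-sided Brownian motion. Formula (11) identifies the limit as a multiple of the distribution of Chernoff (1964).
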